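# A Sharp Hold Limit for Wave-Free Acceleration Guidance on Long Optimal-Velocity Ring Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under coarse-grained guidance, one driver is given accelerations and holds each for at least $\Delta$ seconds. Existing theory certifies hold lengths for particular controllers. This article identifies a limit that no controller can pass. We consider one guided vehicle followed by $n-1$ identical drivers obeying the nonlinear Optimal Velocity Model, without disturbances. The task is to move the traffic between two steady speeds, both strictly between zero and the maximum speed, while keeping each follower's speed close to its predecessor's. Let $\Delta^*$ be the infimum of the periods of oscillation that a driver amplifies at either of the two speeds. For $\Delta<\Delta^*$, we construct an instruction schedule that meets any fixed tolerance in time $O(n\log n)$. For $\Delta>\Delta^*$ and large $n$, every guidance either takes time exponential in $n$ or creates a wave whose amplitude is bounded below independently of $n$. This includes nonlinear controllers that choose their own update times. For standard benchmark parameters, $\Delta^*\approx9.42$ s.

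## I. INTRODUCTION

Stop-and-go waves waste fuel and time, and a single well-controlled vehicle can remove them from a ring road [1], [2]. Advising a human driver is an inexpensive way to obtain such a vehicle, provided that the advice changes rarely enough to be followed.

Li, Dong and Wu [3] model this advice as piecewise-constant acceleration and give sufficient conditions on the hold length for stability. In their simulations, redesigning the controller raises the hold limit from 1.66 s to 4.78 s. They report that their Lyapunov–Krasovskii designs would go further if collisions were ignored. How much more can controller design achieve?

Asymptotic stability alone sets no limit. A single instruction of any length can bring the guided vehicle to the equilibrium speed, after which the linearized followers form a stable cascade. A limit valid for all controllers must therefore come from the transient. We show that one arises because *the instruction updates themselves generate traffic waves*.

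We study changes between two steady speeds in the undisturbed nonlinear Optimal Velocity Model (OVM), with one guided vehicle and identical followers. Our contributions are:

- We prove a lower bound for all acceleration guidance. Above an explicit hold length $\Delta^*$, and for large $n$, a speed change takes time at least $e^{cn}$ unless two consecutive vehicles at some moment differ in speed by more than a fixed $\varepsilon_0>0$.
- We show that this threshold is sharp. Below $\Delta^*$, a periodic schedule keeps all speed differences below any $\varepsilon\in(0,1]$ and takes time $O(\varepsilon^{-1}n\log n)$, even in string-unstable traffic.
- We find that $\Delta^*$ depends only on the initial and final speeds, however unstable the speeds in between are.

The case $\Delta=\Delta^*$ is left open.

## II. RELATED WORK

### A. Stabilizing and guiding a ring road

Cui et al. [1] and Zheng et al. [2] establish stabilizability of the linearized ring with one continuously controlled vehicle. Sridhar and Wu [4] introduce piecewise-constant guidance, and Cho et al. [5] train such policies over a wide range of hold lengths. The closest work is [3], whose model we adopt. These studies certify or demonstrate what selected controllers achieve. To our knowledge, no sharp hold threshold over all acceleration guidance has been published for the nonlinear model.

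### B. Secondary jams and string instability

In jam-absorption driving, the maneuver that removes one jam can start another. Nishi [6] uses linear string stability to derive conditions for avoiding such secondary jams. Our results also cover string-unstable traffic, where the outcome depends on the hold length. Middleton and Braslavsky [7] and Farnam and Sarlette [8] give conditions under which vehicle chains must be string unstable. Those results concern external disturbances, whereas our only input is chosen by the controller.

### C. Fourier and instability methods

Our schedule is a form of input shaping [9], built from the repeated averages used by Ingham [10]. We control nonlinear terms with exponentially weighted Fourier norms, in the manner of [11], [12]. The lower bound combines Ingham's inequality [13] with a Lyapunov–Perron argument in the vehicle index. As in classical instability theorems [14, Ch. 5], a quadratic remainder compensates for the absence of a spectral gap.

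## III. PRELIMINARIES

A ring of length $L$ carries $n$ vehicles with speeds $v_i$ and spacings $s_i$. Vehicle 1 is guided. The others obey the OVM

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=\alpha\big(V(s_i)-v_i\big)+\beta\dot s_i,\qquad 2\le i\le n, \tag{1}$$

with $\alpha,\beta>0$. As in [3], $V=0$ below $s_{st}\ge0$, $V=v_{max}$ above $s_{go}$, and in between

$$V(s)=\frac{v_{max}}2\Big(1-\cos\Big(\pi\frac{s-s_{st}}{s_{go}-s_{st}}\Big)\Big). \tag{2}$$

For $v\in(0,v_{max})$, let $s^*(v)=V^{-1}(v)$. In the *steady flow at speed $v$*, all vehicles have speed $v$ and all followers have spacing $s^*(v)$. The guided vehicle's gap $s_1=L-\sum_{i\ge2}s_i$ takes up the remaining road and does not enter (1).

Fix a speed $\bar v$ and let $\bar s=s^*(\bar v)$. Put $a_1=\alpha V'(\bar s)$, $a_2=\alpha+\beta$, and

$$N(x)=V(\bar s+x)-\bar v-V'(\bar s)x .$$

With $D(p)=p^2+a_2p+a_1$, define the stable transfer functions

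$$G=\frac{\beta p+a_1}{D},\qquad S=\frac{p+\alpha}{D},\qquad F=\frac{\alpha p}{D}.$$

We use the same symbols for the associated convolution operators. Since $D$ is Hurwitz, for deviations $\tilde s_i=s_i-\bar s$ and $\tilde v_i=v_i-\bar v$ of at most polynomial growth on $\mathbb R$, Eq. (1) is equivalent to

$$\tilde s_i=S\tilde v_{i-1}-\frac\alpha D N(\tilde s_i),\qquad \tilde v_i=G\tilde v_{i-1}+FN(\tilde s_i). \tag{3}$$

Direct calculation gives

$$1-|G(j\omega)|^2=\frac{\omega^2\big(\omega^2-\alpha(2V'(\bar s)-\alpha-2\beta)\big)}{|D(j\omega)|^2}. \tag{4}$$

Accordingly, set

$$\omega_c(v)=\sqrt{\alpha\,\big(2V'(s^*(v))-\alpha-2\beta\big)_+},\qquad \Delta_c(v)=\frac{2\pi}{\omega_c(v)}\in(0,\infty]. \tag{5}$$

Then $|G|>1$ for $0<|\omega|<\omega_c$ and $|G|<1$ for $|\omega|>\omega_c$. A driver thus amplifies exactly the small oscillations with period longer than $\Delta_c$.

Positive constants $c,C$ may change from line to line. They depend only on the OVM parameters, the hold length, and the fixed speeds or compact set of speeds under discussion. In particular, they do not depend on $n$ or on the guidance.

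## IV. GUIDED SPEED CHANGE MODELING

Fix distinct speeds $v^-,v^+\in(0,v_{max})$. The traffic is in the steady flow at $v^-$ for $t\le0$.

**Definition 1.** A *guidance with hold length $\Delta$* consists of times $0\le t_0<t_1<\cdots$ and real numbers $u_k$ such that

$$t_{k+1}-t_k\ge\Delta,\qquad \dot v_1(t)=u(t)=u_k\quad\text{for }t\in[t_k,t_{k+1}), \tag{6}$$

with $u=0$ before $t_0$. Its *wave amplitude* is

$$W=\sup_t\max_{2\le i\le n}|v_{i-1}(t)-v_i(t)|.$$

It is a *transition of duration $T$* if $v_1(t)=v^+$ for all $t\ge T$.

We do not restrict how $t_k$ and $u_k$ are computed. The definition includes the periodically sampled state feedback of [3], as well as learned, predictive and event-triggered controllers.

Let $T_n(\Delta,\varepsilon)$ be the infimum of the durations of transitions with $W\le\varepsilon$. We will show that its growth in $n$ changes at

$$\Delta^*=\min\{\Delta_c(v^-),\Delta_c(v^+)\}.$$

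The proofs use the instruction changes $J_k=u_k-u_{k-1}$, with $u_{-1}=0$, and the tracking errors

$$E_i=|v_i-v_1|+|V(s_i)-v_1|,\qquad 2\le i\le n. \tag{7}$$

Note that $W\le2\sup_t\max_iE_i$. If $v_1$ lies in a compact subset of $(0,v_{max})$ and $E_i$ is small, then $|s_i-s^*(v_1)|\le CE_i$.

## V. HOLD LIMIT ANALYSIS

### A. A linear obstruction

The mechanism is already visible in the linearized model with periodic updates.

**Proposition 1.** *Set $N=0$ in (3), with zero initial deviations. Suppose $t_k=k\Delta$, $\sum_kk|u_k|<\infty$ and $\Delta\sum_ku_k=v^+-v^-$. With $\Omega=2\pi/\Delta$,*

$$\int_0^\infty t\,|v_{n-1}-v_n|\,dt\ \ge\ \frac{|v^+-v^-|}{\Omega}\,|S(j\Omega)|\,|G(j\Omega)|^{n-2}. \tag{8}$$

*Proof.* Since $1-G=pS$, the Laplace transform of $v_{n-1}-v_n$ is $SG^{n-2}U$, where

$$U(p)=\frac{1-e^{-p\Delta}}p\sum_ku_ke^{-pk\Delta}.$$

We have $U(j\Omega)=0$ and $U'(j\Omega)=(v^+-v^-)/(j\Omega)$. Hence the right side of (8) is the modulus of the derivative of this transform at $j\Omega$, which the left side bounds. ∎

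The right side of (8) does not involve the controller, and it grows exponentially in $n$ exactly when $\Delta>\Delta_c$. We now treat the nonlinear model and arbitrary update times.

### B. Short holds

The construction rests on two lemmas, proved in the Appendix. In both, $\mathcal V\subset(0,v_{max})$ is compact.

**Lemma 1 (reference trajectories).** *Let $0<h<\Delta_c(v)$ for all $v\in\mathcal V$. There are constants $c_0,C_0,C>0$ and, for each $m\ge2$, an averaging operator*

$$\mathcal P\rho(t)=\sum_{l=0}^Mw_l\,\rho(t-lh),\qquad w_l\ge0,\quad\sum_lw_l=1,\quad Mh\le C_0m\log m,$$

*with the following property. Suppose that $\rho$ is $\eta$-Lipschitz, $\bar v=\mathcal P\rho(\tau)\in\mathcal V$, $\ell\ge C_0m\log m$ and $\eta\ell\le c_0$. Then (1), for $2\le i\le m$, has a solution $(s^\circ,v^\circ)$ on $\mathbb R$ such that*

- *$v_1^\circ=\mathcal P\rho$ on $[\tau-\ell,\tau+\ell]$;*
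- *all its speeds and follower spacings stay within $C\eta\ell$ of the steady flow at $\bar v$ for all time.*

An affine function is the image under $\mathcal P$ of one of its translates. Choosing $h$ small therefore gives the *affine form* of Lemma 1: for every compact $\mathcal V$, the conclusion holds with an affine function of slope $\pm\eta$ in place of $\mathcal P\rho$.

**Lemma 2 (forgetting).** *There is $c_1>0$ with the following property. Let $\bar v\in\mathcal V$, and take two solutions of (1) whose follower spacings stay within $c_1$ of $s^*(\bar v)$ on $[\tau-\ell,\tau]$. Their differences $y_i=(s_i-s_i^\circ,v_i-v_i^\circ)$, $2\le i\le n$, satisfy*

$$\max_i|y_i(\tau)|\le C^n\Big(e^{-c\ell}\max_i|y_i(\tau-\ell)|+\sup_{[\tau-\ell,\tau]}|v_1-v_1^\circ|\Big).$$

**Proposition 2.** *Fix $\Delta>0$. For all $n\ge2$ and $0<\varepsilon\le1$, there is a transition with $t_k=k\Delta$, monotone $v_1$, and $E_i(t)\le\varepsilon$ for all $i,t$, which converges to the steady flow at $v^+$. Its duration is at most $e^{Cn}/\varepsilon$. If $\Delta<\Delta^*$, its duration can be taken at most $C\varepsilon^{-1}n\log n$.*

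*Proof.* It suffices to treat small $\varepsilon$. Let $\rho$ equal $v^-$ before time $0$, equal $v^+$ after a time $T_0\in\Delta\mathbb N$, and be affine in between. Its Lipschitz constant is $\eta=|v^+-v^-|/T_0$.

Suppose first that $\Delta<\Delta^*$. Choose a compact neighborhood $\mathcal V$ of $\{v^-,v^+\}$ on which $\Delta<\Delta_c$. Take $\mathcal P$ from Lemma 1 with $h=\Delta$ and $m=n$, and set $v_1=\mathcal P\rho$. This function is monotone, $\eta$-Lipschitz and affine between multiples of $\Delta$. It therefore defines a transition of duration $T_0+M\Delta$.

Put $\ell=Kn\log n$ and take the least $T_0$ with $\eta\ell\le\theta\varepsilon$, where $K$ is a large constant and $\theta$ a small one. The duration is then at most $C\varepsilon^{-1}n\log n$.

For every $\tau$, we claim there is a reference solution whose leader agrees with $v_1$ on $[\tau-\ell,\tau+\ell]$ and which stays within $C\theta\varepsilon$ of the steady flow at $v_1(\tau)$. The corners of $v_1$ lie in $[0,M\Delta]\cup[T_0,T_0+M\Delta]$. If the window contains a corner, then $v_1(\tau)$ is within $2\eta\ell$ of $v^-$ or $v^+$, and Lemma 1 applies. Otherwise $v_1$ is affine on the window, and the affine form applies on the whole segment between $v^-$ and $v^+$.

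Suppose that $\max_iE_i$ first reaches $\varepsilon$ at time $\tau$. On $[\tau-\ell,\tau]$, both the true solution and the reference are within $C\varepsilon$ of the steady flow at $v_1(\tau)$. Lemma 2 gives

$$\max_iE_i(\tau)\le C\theta\varepsilon+C^ne^{-c\ell}\varepsilon<\varepsilon$$

for suitable $K$ and $\theta$, a contradiction.

For arbitrary $\Delta$, take $v_1=\rho$ and $\ell=Kn$, and use the steady flow at $v_1(\tau)$ as the reference. The same argument gives $\max_iE_i(\tau)\le C^n(e^{-c\ell}\varepsilon+\eta\ell)$. This is below $\varepsilon$ when $\eta\le\varepsilon e^{-K'n}$ with $K$, and then $K'$, large.

In both cases, convergence follows from Lemma 2 by comparison with the steady flow at $v^+$. ∎

Away from the two end speeds, this schedule repeats a single acceleration. That is why the intermediate speeds impose no condition on $\Delta$.

The schedule can also be made collision-free in the setting of [3]. Suppose $v^-<v^+=V(L/n)$, so that the task is to return a slow flow to the uniform equilibrium. Monotonicity gives $s^*(v^-)-C\varepsilon\le s_i\le L/n+C\varepsilon$ for $i\ge2$, and hence $s_1\ge L/n-Cn\varepsilon$. Taking $\varepsilon=c/n$ keeps every gap positive, with duration $O(n^2\log n)$ when $\Delta<\Delta^*$.

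### C. Long holds

Above the threshold, avoiding waves nearly freezes the guided vehicle's speed.

**Proposition 3.** *Let $v^\dagger\in(0,v_{max})$ and $\Delta>\Delta_c(v^\dagger)$. There are $b,c,\varepsilon_0,n_0>0$, depending only on $v^\dagger$, $\Delta$ and the OVM parameters, with the following property. If $n\ge n_0$ and a guidance with hold length $\Delta$ has $W\le\varepsilon_0$, then*

$$|u(t)|\le e^{-cn}$$

*on every half-line of times on which $|v_1-v^\dagger|\le b$.*

The hypothesis controls only differences between neighbors. It does not by itself keep a long chain near a steady flow, so we cannot simply linearize. We instead enlarge the controlled part of the chain one vehicle at a time.

First, $W\le\varepsilon$ implies, for $i\ge2$,

$$|V(s_i)-v_i|+|\dot v_i|+|u|\le C\varepsilon,\qquad E_i\le Ci\varepsilon,\qquad E_{i+1}\le2E_i+C\varepsilon. \tag{9}$$

Indeed, $w=V(s_i)-v_i$ starts at zero and solves $\dot w=-\alpha w+(V'(s_i)-\beta)\dot s_i$. This bounds $w$ and $\dot v_i$. Comparing $v_1$ with $v_2$ on $[t_k,t_k+\Delta]$ gives $|u_k|\Delta\le2\varepsilon+C\varepsilon\Delta$. The bounds on $E_i$ follow from the triangle inequality.

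Next, by (4) and continuity, we can choose $\mathcal V=[v^\dagger-2b,v^\dagger+2b]\subset(0,v_{max})$, a compact frequency interval $I\subset(0,\infty)$ of length greater than $2\pi/\Delta$, and $\lambda>1$ such that

$$|G(j\omega)|\ge\lambda^{14}\qquad\text{for all }\omega\in I,\ \bar v\in\mathcal V.$$

Given $\delta>0$, call a time $t$ *$m$-quiet* if $v_1(t)\in\mathcal V$ and

$$|u(t)|\le\lambda^{-6m},\qquad E_i(t)\le\delta\lambda^{-10(m-i)}+\lambda^{-5m}\quad(2\le i\le m). \tag{10}$$

The next lemma, proved in the Appendix, shows that these bounds improve themselves.

**Lemma 3.** *There are constants $\delta,m_1,C_1>0$ with the following property. Suppose $W\le\varepsilon\le1$, $m_1\le m\le n$, and every time in $[\tau-\lambda^m,\tau+\lambda^m]$ is $m$-quiet. Then*

$$|J_k|\le C_1(\varepsilon+\lambda^{-m})\lambda^{-13m}\qquad\text{if }\tau=t_k, \tag{11}$$

$$E_i(\tau)\le C_1(\varepsilon+\lambda^{-m})\lambda^{-10(m-i)}+C_1\lambda^m|u(\tau)|\qquad(2\le i\le m). \tag{12}$$

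*Proof of Proposition 3.* Let $H$ be the given half-line. For $b\le r\le2b$, let $H(r)$ be the connected component of $\{t:|v_1(t)-v^\dagger|\le r\}$ that contains $H$. It is a closed half-line or all of $\mathbb R$.

We choose a large $n_0\ge m_1$ and then a small $\varepsilon_0$. Set $r_{n_0}=2b$ and $r_{m+1}=r_m-\lambda^{-5m}$. For large $n_0$, every $r_m$ is at least $b$. We prove by induction that all times in $H(r_m)$ are $m$-quiet, for $n_0\le m\le n$. The base case follows from (9) when $\varepsilon_0$ is small.

Assume the claim for some $m<n$, and let $\tau\in H(r_{m+1})$. At a finite endpoint of $H(r_m)$ we have $|v_1-v^\dagger|=r_m$. Since $|u|\le\lambda^{-6m}$ on $H(r_m)$, such an endpoint is at distance at least $\lambda^m$ from $\tau$. Thus Lemma 3 applies throughout $H(r_{m+1})$. In particular, $|J_k|\le\lambda^{-13m}$ at every update time in that set.

Integrate $u$ over an interval of length $\Theta$ that starts at $\tau$ and runs in an unbounded direction of $H(r_{m+1})$. The speed changes by at most $4b$, and the interval contains at most $1+\Theta/\Delta$ updates. Therefore

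$$|u(\tau)|\le\frac{4b}\Theta+\Big(1+\frac\Theta\Delta\Big)\lambda^{-13m}.$$

Taking $\Theta=\lambda^{13m/2}$ gives $|u(\tau)|\le C\lambda^{-13m/2}\le\lambda^{-6(m+1)}$.

Insert $|u(\tau)|\le C\lambda^{-13m/2}$ into (12), and use the last inequality of (9) for vehicle $m+1$. For $2\le i\le m+1$, we obtain

$$E_i(\tau)\le C(\varepsilon_0+\lambda^{-n_0})\lambda^{-10(m+1-i)}+C\lambda^{-11m/2}.$$

Here $C$ does not depend on $n_0$ or $\varepsilon_0$. So for large $n_0$ and small $\varepsilon_0$, the time $\tau$ is $(m+1)$-quiet. At $m=n$, the induction gives $|u|\le\lambda^{-6n}$ on $H$. ∎

### D. The sharp threshold

**Corollary 1.** *Fix distinct $v^-,v^+\in(0,v_{max})$ and $\Delta>0$.*

1. *If $\Delta<\Delta^*$, then $T_n(\Delta,\varepsilon)\le C\varepsilon^{-1}n\log n$ for all $n\ge2$ and $0<\varepsilon\le1$.*
2. *If $\Delta>\Delta^*$, there are $\varepsilon_0,n_0>0$ such that*
$$e^{cn}\le T_n(\Delta,\varepsilon)\le e^{Cn}/\varepsilon\qquad\text{for all }n\ge n_0,\ 0<\varepsilon\le\varepsilon_0.$$

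*Proof.* The upper bounds follow from Proposition 2 with $\varepsilon/2$.

For the lower bound, apply Proposition 3 at an end speed $v^\dagger$ with $\Delta>\Delta_c(v^\dagger)$, and put $b'=\min\{b,|v^+-v^-|\}$. If $v^\dagger=v^-$, use the half-line that ends when $|v_1-v^-|$ first equals $b'$. If $v^\dagger=v^+$, use the half-line that starts when $|v_1-v^+|$ last equals $b'$. In either case, the speed must change by $b'$ within $[0,T]$ while $|u|\le e^{-cn}$. Hence $T\ge b'e^{cn}$. Decreasing $c$ and increasing $n_0$ absorbs $b'$. ∎

The same argument covers feedback laws under which $v_1$ only converges to $v^+$: settling to within $b'/2$ takes time at least $b'e^{cn}/2$.

Moreover, $\varepsilon_0$ in Proposition 3 does not depend on the size of the speed change. On a long enough ring, even a tiny correction completed in polynomial time produces a wave of amplitude above $\varepsilon_0$.

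## VI. EXTENSIONS TO HUMAN ERRORS

### A. Magnitude error

Suppose the guided driver executes each instruction with an error that is constant during the hold. The executed accelerations still satisfy Definition 1, so the lower bound is unchanged.

### B. Reaction delay

Suppose each instruction takes effect after a delay in $[0,\Sigma]$, with $\Sigma<\Delta$. The executed guidance then has hold length $\Delta-\Sigma$, so the lower bound applies whenever $\Delta-\Sigma>\Delta^*$. For a constant delay, $\Delta>\Delta^*$ suffices.

These extensions concern only the lower bound. Proposition 2 assumes exact execution and undisturbed followers. It prevents the guidance from creating waves, but the traffic remains sensitive to other disturbances.

## VII. NUMERICAL ANALYSIS

We evaluate (4) and (5) at the default parameters of [3]: $\alpha=0.6$, $\beta=0.9$, $v_{max}=30$ m/s, $s_{st}=5$ m and $s_{go}=35$ m. No simulations are involved.

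### A. How long can an instruction be held?

Table I gives the threshold at spacing 20 m, where $V'$ is largest. It equals $\Delta^*$ for every transition to or from that equilibrium.

| Change from default | $\omega_c$ (rad/s) | $\Delta_c$ (s) |
|---|---|---|
| none | 0.667 | 9.42 |
| $v_{max}=25$ | 0.362 | 17.4 |
| $v_{max}=40$ | 1.036 | 6.06 |
| $v_{max}=60$ | 1.526 | 4.12 |
| $\beta=0.5$ | 0.962 | 6.53 |
| $\beta=1.2$ | 0.291 | 21.6 |
| $\alpha=0.2$ | 0.478 | 13.1 |
| $\alpha=1.0$ | 0.584 | 10.8 |

*Table I. The wave-free hold limit for long rings.*

The default value is about twice the best hold limit reported in [3]. The criteria differ, since [3] tests convergence without collision for $n=20$.

The dependence on the end speeds can be large. A change from 14.9 to 15 m/s has limit 9.42 s, while a change from 6 to 24 m/s has limit 24.1 s.

Li, Dong and Wu observe that the string-stability margin $\alpha+2\beta-2V'$ predicts several trends in their simulated hold limit, but not the trend in $\alpha$. Our threshold has a similar structure. It is monotone in that margin for fixed $\alpha$, and it is not monotone in $\alpha$.

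### B. How many vehicles are needed to see the limit?

The gain in (8) gives an indication. With default parameters and $\Delta=14$ s, we have $|G(j\Omega)|\approx1.024$. The bound doubles about every 29 vehicles, so the obstruction is weak at $n=20$. With $v_{max}=60$ m/s and $\Delta=6$ s, the gain is about $1.199$, and $|G(j\Omega)|^{n-2}$ is already about 26 at $n=20$.

## VIII. CONCLUSION

For long, undisturbed OVM rings, the time needed for a wave-free speed change under acceleration guidance passes from nearly linear to exponential at the explicit hold length $\Delta^*$. Neither nonlinear feedback nor freely chosen update times can move this threshold.

Several questions remain. We have not treated $\Delta=\Delta^*$, optimized the bounds on either side, or computed $\varepsilon_0$ and $n_0$. Velocity guidance also requires a different analysis, because the guided driver then reacts continuously to the vehicle ahead.

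## APPENDIX

### A. Proof of Lemma 1

**Step 1: a weight that absorbs the amplification.** Put

$$d(\omega)=\operatorname{dist}\big(\omega,\tfrac{2\pi}h\mathbb Z\big),\qquad\mu(\omega)=\min\{1,|\omega|\}.$$

We claim there are $\kappa,c>0$ such that, for all $\omega\in\mathbb R$ and $\bar v\in\mathcal V$,

$$|G(j\omega)|e^{-\kappa d(\omega)}\le1-c\mu(\omega). \tag{13}$$

Choose $\omega_1$ with $\max_{\mathcal V}\omega_c<\omega_1<2\pi/h$. For $|\omega|\ge\omega_1$, Eq. (4), compactness and the decay of $G$ give $|G|\le1-c$. For $|\omega|\le\omega_1$, we have $d(\omega)\ge c|\omega|$ and $|G|\le e^{C|\omega|}$. A large $\kappa$ then bounds the left side of (13) by $e^{-|\omega|}\le1-\mu/2$.

**Step 2: propagation along the chain.** Write $f(t)=\int\hat f(\omega)e^{j\omega t}d\omega$. For $r\ge0$, define

$$\|f\|_r=\int|\hat f|e^{rd}\,d\omega,\qquad[f]_r=\int\mu|\hat f|e^{rd}\,d\omega.$$

Then $\sup|f|\le\|f\|_r$. Since $d$ and $\mu$ are subadditive,

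$$\|fg\|_r\le\|f\|_r\|g\|_r,\qquad[fg]_r\le[f]_r\|g\|_r+\|f\|_r[g]_r.$$

By (2), near zero $N(x)=\sum_{k\ge2}N_kx^k$ with $|N_k|\le C^k$, uniformly on $\mathcal V$. For real functions of small norm it follows, with constants independent of $r$, that

$$\|N(x)-N(x')\|_r\le C(\|x\|_r+\|x'\|_r)\|x-x'\|_r,\qquad[N(x)]_r\le C\|x\|_r[x]_r.$$

Let $y=\tilde v_{i-1}$ be real with $\|y\|_{r+\kappa}\le\delta_0$, where $\delta_0$ is a small constant. By the contraction principle, the first equation of (3) has a real solution with $\|\tilde s_i\|_r\le C\|y\|_r$. The same equation gives $[\tilde s_i]_r\le C[y]_r+C\delta_0[\tilde s_i]_r$, so $[\tilde s_i]_r\le C[y]_r$.

Define $\tilde v_i$ by the second equation of (3). Using (13) and $|F(j\omega)|\le C\mu(\omega)$,

$$\|\tilde v_i\|_r\le\|y\|_{r+\kappa}-c[y]_{r+\kappa}+C\delta_0[y]_r\le\|y\|_{r+\kappa}.$$

By induction, any real $\tilde v_1$ with $\|\tilde v_1\|_{\kappa m}\le\delta_0$ yields a solution for $2\le i\le m$ whose deviations are all at most $C\|\tilde v_1\|_{\kappa m}$.

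**Step 3: the averaging operator.** Put $R=\kappa m/h$. For integers $1\le q\le\pi R$, let $M_q=\lceil e\pi R/q\rceil$. Let $(w_l)$ be the convolution of the uniform distributions on $\{0,\dots,M_q-1\}$. Its support has length $M=\sum_q(M_q-1)\le Cm\log m$.

At frequency $\omega$, the multiplier of the $q$th average has modulus at most

$$\min\Big\{1,\frac\pi{M_qh\,d(\omega)}\Big\}\le\min\Big\{1,\frac q{e\kappa m\,d(\omega)}\Big\}.$$

Since $\kappa m\,d(\omega)\le\pi R$, at least $\lfloor\kappa m\,d(\omega)\rfloor$ of these factors are at most $1/e$. Consequently

$$\|\mathcal Pf\|_{\kappa m}\le e\|f\|_0. \tag{14}$$

**Step 4: localization.** Let $f$ be $\rho-\bar v$ multiplied by the trapezoidal cutoff that equals 1 for $|t-\tau|\le2\ell$ and 0 for $|t-\tau|\ge3\ell$. Since $|\rho(\tau)-\bar v|\le\eta\ell$, we have $|f|\le4\eta\ell$ and $|\dot f|\le5\eta$. Cauchy–Schwarz and Plancherel give

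$$\|f\|_0\le C\ell^{-1/2}\big(\|f\|_{L^2}+\ell\|\dot f\|_{L^2}\big)\le C\eta\ell.$$

By (14), Step 2 applies to $\tilde v_1=\mathcal Pf$ when $c_0$ is small. Finally, $\bar v+\mathcal Pf=\mathcal P\rho$ on $[\tau-\ell,\tau+\ell]$, because $Mh\le\ell$. ∎

### B. Proof of Lemma 2

With $\nu_i=N(s_i-\bar s)-N(s_i^\circ-\bar s)$, the differences satisfy

$$\dot y_i=\begin{bmatrix}0&-1\\a_1&-a_2\end{bmatrix}y_i+\begin{bmatrix}0\\\alpha\end{bmatrix}\nu_i+\begin{bmatrix}1\\\beta\end{bmatrix}(v_{i-1}-v_{i-1}^\circ),\qquad|\nu_i|\le Cc_1|y_i|.$$

The matrix is Hurwitz, uniformly on $\mathcal V$. Measure $y_i$ in its quadratic Lyapunov norm, and write $|y_1|=|v_1-v_1^\circ|$. For small $c_1$, almost everywhere,

$$\frac d{dt}|y_i|\le-2c|y_i|+C_2|y_{i-1}|,$$

with $C_2\ge c$. Hence $Y=\sum_{i=2}^n(c/C_2)^i|y_i|$ satisfies $\dot Y\le-cY+c|y_1|$. Integration proves the lemma. ∎

### C. Proof of Lemma 3

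Put $\bar v=v_1(\tau)$ and $\ell=\lambda^m$. In this proof,

$$\|z\|=\sup_t\frac{|z(t)|}{(1+|t-\tau|)^{16}}.$$

All constants are independent of $m$, $\tau$, $\varepsilon$ and of $\delta$, provided $\delta$ is small and $m$ is large.

**Step 1: frequency cutoffs.** A Fourier multiplier in the Sobolev space $H^{17}(\mathbb R)$ has a kernel integrable against $(1+|t|)^{16}$, by Cauchy–Schwarz and Plancherel. Its operator norm for $\|\cdot\|$ is therefore at most $C$ times its $H^{17}$ norm. In particular, $G$, $S$, $F$ and $1/D$ are bounded.

For $\gamma\in\{10,13\}$, let $\chi_\gamma(\omega)$ be a fixed smooth function of $|G(j\omega)|^2$ that is 0 where $|G|\le\lambda^{\gamma+1/3}$ and 1 where $|G|\ge\lambda^{\gamma+2/3}$. These cutoffs are even and compactly supported, and $\chi_{13}=1$ on $I$. For $k\ge0$, the operator norms satisfy

$$\|\chi_\gamma G^{-k}\|+\|\chi_\gamma G^{-k}(G-1)^{-1}\|\le C\lambda^{-\gamma k},\qquad\|(1-\chi_{10})G^k\|\le C\lambda^{11k}. \tag{15}$$

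Indeed, taking up to 17 derivatives costs a polynomial in $k$, which the margins of $1/3$ absorb. The factor $G-1$ is bounded away from zero on the supports of the cutoffs. For the last bound, $G$ and its derivatives are $O(1/|\omega|)$ at infinity, and the case $k=0$ is the identity minus $\chi_{10}$.

**Step 2: recovering instruction changes from amplified frequencies.** Ingham's inequality [13] states the following. If $t_{k+1}-t_k\ge\Delta$ and $I'$ is an interval of length greater than $2\pi/\Delta$, then every finite sum satisfies

$$\sum_k|c_k|^2\le C\int_{I'}\Big|\sum_kc_ke^{j\omega t_k}\Big|^2d\omega,$$

where $C$ depends only on $\Delta$ and the length of $I'$.

Take such a compact $I'$ in the interior of $I$. By duality, there are $\xi_k\in L^2(I')$ of uniformly bounded norm with $\int_{I'}\xi_ke^{j\omega t_l}d\omega$ equal to 1 for $l=k$ and 0 otherwise. Choose a Schwartz function $\psi$ with $\psi(0)=1$ and with spectrum so close to zero that

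$$\phi_k(t)=\psi(t-t_k)\int_{I'}\xi_k(\omega)e^{j\omega t}d\omega$$

has spectrum in $I$. Then $\phi_k(t_k)=1$, $\phi_k(t_l)=0$ for $l\ne k$, and $|\ddot\phi_k(t)|\le C(1+|t-t_k|)^{-18}$.

Let $\zeta(t)=v_1(t)-\bar v-u(\tau)(t-\tau)$. By (9), it grows at most linearly. Its distributional second derivative consists of the point masses $J_k$ at the times $t_k$. Thus

$$J_k=\int\ddot\phi_k\,\zeta\,dt=\int\ddot\phi_k\,(\chi_{13}\zeta)\,dt,$$

and so

$$|J_k|\le C\|\chi_{13}\zeta\|\,(1+|t_k-\tau|)^{16}. \tag{16}$$

**Step 3: comparison with a reference.** Apply the affine form of Lemma 1 to $\bar v+u(\tau)(t-\tau)$. This is possible for large $m$. The reference stays within $C\ell|u(\tau)|\le C\lambda^{-5m}$ of the steady flow at $\bar v$. Put

$$x_i=s_i-s_i^\circ,\qquad z_i=v_i-v_i^\circ,\qquad\nu_i=N(s_i-\bar s)-N(s_i^\circ-\bar s),\qquad g_i=F\nu_i.$$

By (9), (10) and the global Lipschitz continuity of $N$, the functions $x_i,z_i,\nu_i,\zeta$ are bounded by $C(1+|t-\tau|)$. Their parts outside the window $|t-\tau|\le\ell$ therefore have norm at most $C\lambda^{-15m}$. Since $z_1=\zeta$ inside the window,

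$$\|z_1-\zeta\|\le C\lambda^{-15m}. \tag{17}$$

Subtracting the equations (3) for the two solutions gives

$$x_i=Sz_{i-1}-\frac\alpha D\nu_i,\qquad z_i=Gz_{i-1}+g_i. \tag{18}$$

Let $\delta_i=\delta\lambda^{-10(m-i)}+\lambda^{-5m}$. Inside the window, (10) gives $|v_1-\bar v|\le\lambda^{-5m}$, so both $s_i$ and $s_i^\circ$ are within $C\delta_i$ of $\bar s$. As $N'(0)=0$,

$$\|\nu_i\|\le C\delta_i\|x_i\|+C\lambda^{-15m}.$$

For small $\delta$ and large $m$, the first equation of (18) now gives

$$\|x_i\|\le C\|z_{i-1}\|+C\lambda^{-15m}. \tag{19}$$

Define the finite quantities

$$Z=\max_{1\le i\le m}\lambda^{10(m-i)}\|z_i\|,\qquad B=\varepsilon+\lambda^{-m}+(\delta+\lambda^{-m})Z.$$

Using $\lambda^{-5m}\le\lambda^{-m}\lambda^{-4(m-i)}$, we obtain

$$\|g_i\|\le C\delta_iZ\lambda^{-10(m-i)}+C\lambda^{-15m}\le CB\lambda^{-14(m-i)}. \tag{20}$$

**Step 4: strongly amplified frequencies, estimated from vehicle $m$.** The hypothesis $W\le\varepsilon$ gives $\|z_m-z_{m-1}\|\le\varepsilon+C\lambda^{-5m}\le CB$. From (18), we have $(G-1)z_m=G(z_m-z_{m-1})-g_m$. Solving (18) backward in the vehicle index yields

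$$\chi_\gamma z_i=\chi_\gamma G^{-(m-i)}(G-1)^{-1}\big[G(z_m-z_{m-1})-g_m\big]-\sum_{l=i+1}^m\chi_\gamma G^{-(l-i)}g_l.$$

By (15), (20) and $\gamma<14$,

$$\|\chi_\gamma z_i\|\le CB\lambda^{-\gamma(m-i)}\Big(1+\sum_{l\le m}\lambda^{-(14-\gamma)(m-l)}\Big)\le CB\lambda^{-\gamma(m-i)}. \tag{21}$$

Take $\gamma=13$ and $i=1$, and apply (16) and (17). This gives

$$|J_k|\le CB\lambda^{-13m}(1+|t_k-\tau|)^{16}. \tag{22}$$

Now $\zeta(\tau)=0$, and $\dot\zeta(t)=u(t)-u(\tau)$ is, up to sign, a sum of changes $J_k$ with $t_k$ between $\tau$ and $t$. Inside the window this sum has at most $1+\ell/\Delta$ terms. Integrating, and using the bound outside the window, we get

$$\|z_1\|\le C\ell^2B\lambda^{-13m}+C\lambda^{-15m}\le CB\lambda^{-11m}. \tag{23}$$

**Step 5: the other frequencies, estimated from vehicle 1.** Solving (18) forward gives $z_i=G^{i-1}z_1+\sum_{l=2}^iG^{i-l}g_l$. By (15), (20) and (23),

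$$\|(1-\chi_{10})z_i\|\le CB\lambda^{-11(m-i)}+CB\sum_{l=2}^i\lambda^{11(i-l)-14(m-l)}\le CB\lambda^{-11(m-i)}.$$

Together with (21) for $\gamma=10$, this proves

$$Z\le CB=C(\varepsilon+\lambda^{-m})+C(\delta+\lambda^{-m})Z.$$

Choose $\delta$ and $m_1$ so that $C(\delta+\lambda^{-m_1})\le1/2$. Then both $Z$ and $B$ are at most $C(\varepsilon+\lambda^{-m})$.

Eq. (22) with $t_k=\tau$ now gives (11). Finally,

$$E_i(\tau)\le\|z_i\|+C\|x_i\|+C\ell|u(\tau)|,$$

so (19) and the bound on $Z$ give (12). ∎
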